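\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,left=1.4in,right=1.4in,top=1in,bottom=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[colorlinks]{hyperref}

\declaretheorem[style=plain,numberwithin=section,name=Theorem]{theorem}
\declaretheorem[style=plain,sibling=theorem,name=Proposition]{proposition}
\declaretheorem[style=definition,sibling=theorem,name=Definition]{definition}
\declaretheorem[style=definition,sibling=theorem,name=Example]{example}
\declaretheorem[style=remark,sibling=theorem,name=Remark]{remark}
\numberwithin{equation}{section}

\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\EE}{\mathbb{E}}

\title{Counterfactual Invariance by Freezing:\\ A Short Route to Signatures and Domain Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

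\begin{document}
\maketitle

\begin{abstract}
A predictor is counterfactually invariant if intervening on a nuisance variable $Z$ leaves its output alone. Veitch, D'Amour, Yadlowsky and Eisenstein showed that such a predictor is independent of $Z$, either marginally or given the label, according to the causal structure of the data. They also showed that the best such predictor stays best under certain domain shifts. We give a short proof of both theorems. Freezing $Z$ at one value turns an invariant prediction into a function of exogenous noise and, possibly, the label. The required independences then hold for the noise itself. The proof needs no construction of an invariant part of the input, no $d$-separation, and no adjustment criterion. One clause of each theorem assumes a `purely spurious' association. We prove these clauses in the graphical sense that the original proof uses, and show that they are false if the defining formula is read only as a property of the distribution.
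\end{abstract}

\section{Introduction}

Suppose a classifier gives a film review the same score whichever genre the review is rewritten to be about. Then we could rewrite every review to be about a western, and no score would move. But the rewriting has cut the causal link from the true genre to the text. So any remaining association between score and genre must come through the other causes of the text, and we can study those causes directly.

This observation is nearly a complete proof of the main theorem of Veitch et al.\ \cite[Theorem~3.2]{VDYE21}, which says that passing such a test leaves an independence signature in observed data. Their proof constructs a variable $X_Z^\perp$ through which all invariant predictors factor, and then applies $d$-separation to it. The simplest later proof we know, due to Fawkes and Evans \cite{FE23}, avoids that construction. It goes through a distributional form of invariance and the graphical criterion for valid adjustment sets.

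The proof here uses one substitution and elementary properties of conditional expectation. It handles selection explicitly, and the same calculation gives the domain shift theorem \cite[Theorem~4.2]{VDYE21}. We use no result from either paper. The complete proofs are in Appendix~\ref{app:proofs}.

\paragraph{Counterfactual Invariance}
We predict a label $Y$ from an input $X$. Write $X(z)$ for the input produced when $Z$ is set to $z$, so that $X=X(Z)$. All spaces are standard Borel and all functions are measurable. As in \cite[Lemma~3.1]{VDYE21}, we take $Z$ to be discrete; Appendix~\ref{app:general} treats general $Z$.

\begin{definition}[\cite{VDYE21}]
A function $f$, or the statistic $f(X)$, is \emph{counterfactually invariant} under a given distribution if, for each pair $z,z'$, we have $f(X(z))=f(X(z'))$ almost surely. We often shorten this to \emph{invariant}.
\end{definition}

\section{Causal Structure}

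The graphs of \cite{VDYE21} split the input as $X=(W,V,X_Y^\perp)$. Here $W$ is their $X_Z^\perp$, which $Z$ does not affect, and $V$ is their $X_{Y\land Z}$. An unobserved confounder $U$ may point to both $Y$ and $Z$. We give the graphs their usual counterfactual meaning: each node is a function of its parents and its own independent noise. Let $N$ collect the noises of the three parts of $X$. Let $\Pi$ be the \emph{population} distribution of all the variables, before any selection.

\subsection{When the Input Causes the Label}
The causal-direction graph has arrows from $Z$ and $W$ to $V$, from $Z$ and $V$ to $X_Y^\perp$, and from $W$ and $V$ to $Y$. Composing the structural equations gives
\begin{equation}\label{eq:causal}
X(z)=x(z,N),\qquad Y=h(W,V,U,\varepsilon),
\end{equation}
where $N$, $\varepsilon$ and $(U,Z)$ are mutually independent under $\Pi$.

\subsection{When the Label Causes the Input}
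The anti-causal graph has arrows from $Y$ to $W$, from $Z$ to $X_Y^\perp$, and from all four of these to $V$. This gives
\begin{equation}\label{eq:anti}
X(z)=x(z,Y,N),
\end{equation}
where $N$ is independent of $(U,Y,Z)$ under $\Pi$. We will need nothing further from either graph.

\subsection{Confounding and Selection}
A \emph{domain} $P$ is obtained by choosing the law of $U$, which fixes $\Pi$, and then reweighting:
\begin{equation}\label{eq:domain}
\mathrm{d}P=s(U,Y,Z)\,\mathrm{d}\Pi,\qquad s\geq 0,\quad \EE_\Pi[s]=1.
\end{equation}
This includes selection on a child $S$ of $Y$ and $Z$. In that case $s$ is $\Pi(S=1\mid Y,Z)$ divided by $\Pi(S=1)$, or by $\Pi(S=1\mid U)$ if we select within levels of $U$. \emph{No selection} means $s=1$. \emph{No confounding} means that $U$ is absent, so that all domains share one population.

\begin{definition}\label{def:spurious}
In the causal direction with no confounding, the association between $Y$ and $Z$ is \emph{purely spurious} if, under $\Pi$, there is an invariant statistic $T=t(X)$ with $Y\indep X\mid T$.
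\end{definition}

With $T=W$, this is the meaning that Veitch et al.\ give the term in words: absent confounding and selection, $W$ is enough to predict the label. The formula in their Definition~2.3 is
\begin{equation}\label{eq:literal}
Y\indep X\mid W,Z.
\end{equation}
Their proof uses this formula as a separation statement about the graph, where it says that the arrow $V\to Y$ is absent. Then $Y=h(W,\varepsilon)$, so Definition~\ref{def:spurious} holds with $T=W$. Thus our definition covers the models to which their argument applies. Example~\ref{ex:xor} shows why \eqref{eq:literal}, as a bare property of the distribution, is not enough.

\section{Observable Signatures by Freezing}

Fix any value $z_0$ of $Z$. If $f$ is invariant, then with probability one the countably many values $f(X(z))$ all agree. The actual prediction is one of them. Hence we can \emph{freeze} $Z$:
\begin{equation}\label{eq:freeze}
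f(X)=f(X(z_0))\quad\text{almost surely.}
\end{equation}
The right side is a function of $N$ in the causal direction, and of $(N,Y)$ in the anti-causal direction. This is why we never have to describe the class of invariant predictors. A predictor cannot see $N$, but a proof can, and it suffices to check the signature for $N$.

\begin{restatable}{theorem}{thmSignature}\label{thm:signature}
Let $f$ be counterfactually invariant under a domain $P$. The following hold under $P$.
\begin{enumerate}
\item In the anti-causal direction, $f(X)\indep Z\mid Y$.
\item In the causal direction with no selection, $f(X)\indep Z$.
\item In the causal direction with no confounding and a purely spurious association, $f(X)\indep Z\mid Y$.
\end{enumerate}
\end{restatable}

Confounding and selection are allowed wherever they are not excluded. Invariance under $\Pi$ implies invariance under $P$, so the theorem covers either convention for null sets.

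\paragraph{The Hypothesis in the Third Clause}
The rest of this section concerns the wording of the theorem and plays no part in its proof.

\begin{example}\label{ex:xor}
Let $W$ and $Z$ be independent fair bits, let $V=Z$, and let $X_Y^\perp$ be constant. Set $Y=W+V \bmod 2$, with no confounding or selection. The invariant predictors are exactly the functions of $W$. Formula \eqref{eq:literal} holds because $(W,Z)$ determines $X$. Yet, given $Y$, the invariant predictor $W$ determines the fair bit $Z$.
\end{example}

So clause~3 is false if Definition~\ref{def:spurious} is replaced by \eqref{eq:literal} alone. The trouble is that $V$ gives away $Z$, and this is the only obstruction. Say that \emph{$V$ reveals $Z$} if, up to $\Pi$-null sets, some event is determined by $(W,V)$ and also by $(W,Z)$, but not by $W$.

\begin{restatable}{proposition}{propLiteral}\label{prop:literal}
Consider the causal direction with no confounding.
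\begin{enumerate}
\item If $V$ does not reveal $Z$ and \eqref{eq:literal} holds under $\Pi$, then the association is purely spurious.
\item If $V$ reveals $Z$ and $W$ is not almost surely constant, then there is a binary label $Y=h(W,V)$ such that, under $\Pi$, \eqref{eq:literal} holds and $W\indep Z\mid Y$ fails.
\end{enumerate}
\end{restatable}

\section{Risk Under Domain Shift}

The proof of Theorem~\ref{thm:signature} finds, in clauses~1 and~3, that the law of the noise given the label is the same in every domain. A frozen predictor depends on nothing else. So we can compare its risks across domains directly, without computing an optimal predictor.

\begin{definition}
Two domains $P,Q$ are \emph{causally compatible} if they give $Y$ the same law and differ only in the law of $U$ and the weight $s$.
\end{definition}

Write $R_D(f)=\EE_D[L(Y,f(X))]$ for the risk in domain $D$. For square error we assume $\EE|Y|^2<\infty$. For cross entropy, labels are binary or one-hot.

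\begin{restatable}{theorem}{thmShift}\label{thm:shift}
Let $P,Q$ be causally compatible and let $L$ be square error or cross entropy. Suppose that one of the following describes both domains.
\begin{enumerate}
\item The direction is anti-causal.
\item The direction is causal, there is no confounding, and the association is purely spurious.
\item The direction is causal, there is no selection, and $Y=g(X)+\tilde g(U)+\xi$ with integrable terms, where $g$ is invariant and $\EE[\xi\mid T]=0$ for every invariant statistic $T$.
\end{enumerate}
Then $P$ and $Q$ have the same invariant predictors, and $R_P(f)=R_Q(f)$ for each of them. In particular, they have the same invariant risk minimizers. In cases 1 and 2, $L$ can be any nonnegative loss.
\end{restatable}

\begin{remark}
Veitch et al.\ write case~3 with $g(X_Z^\perp)$ and $\EE[\xi\mid X_Z^\perp]=0$. Every invariant statistic is by definition a function of their $X_Z^\perp$, so their hypothesis implies ours by the tower property. We do not need their further assumption that the association is purely spurious in this case.
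\end{remark}

\begin{remark}
Case~2 also fails under \eqref{eq:literal} alone. In Example~\ref{ex:xor}, selecting on $Z=0$ keeps $Y$ uniform but changes the best invariant predictor from the constant $1/2$ to $W$.
\end{remark}

\section{Related work}

Theorems~\ref{thm:signature} and~\ref{thm:shift} are, apart from the adjustments described above, Theorems~3.2 and~4.2 of Veitch et al.\ \cite{VDYE21}. Both original proofs rest on their Lemma~3.1, which obtains $X_Z^\perp$ as a generator of an intersection of two $\sigma$-algebras. The first proof then invokes $d$-separation, and the second computes and compares the two risk minimizers. Here, \eqref{eq:freeze} replaces the lemma, and one conditional law replaces the graph arguments.

The closest proof is that of Fawkes and Evans \cite[Section~4.1]{FE23}, which builds on \cite{FES22}. The idea of working with potential outcomes in place of $X_Z^\perp$ is theirs. They pass from almost sure invariance to distributional invariance, combine this with ignorability in a chain of six equalities between conditional probabilities, and find valid adjustment sets using the criterion of Shpitser, VanderWeele and Robins \cite{SVR10}. They note that the clauses of \cite{VDYE21} can be recovered this way, but do not write out the individual cases. Their result covers more graphs and a weaker notion of invariance than ours. For the theorem at hand, keeping the almost sure identity removes both the intermediate notion and the chain. Checking independence for the noise removes the adjustment criterion.

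The marginal signature has close relatives in the fairness literature. Kusner et al.\ \cite{KLRS17} build fair predictors from exogenous variables and relate them to demographic parity; see also \cite{FES22,RW22}. Anthis and Veitch \cite{AV23} treat purely spurious association structurally, by leaving $V$ out of their graphs. Tan et al.\ \cite{TSD26} restate clause~3 with the added assumption that intervening on $Z$ does not change $Y$. Example~\ref{ex:xor} shows that some such reading is necessary. The condition in Proposition~\ref{prop:literal} is the classical common-information condition for the intersection property of conditional independence \cite{Daw80,Pet15}.

Finally, equality of risks across domains is a known idea. Makar et al.\ \cite{Mak22} derive it from equality of the joint law of prediction and label in an anti-causal family. Tan et al.\ \cite{TSD26} state it for general losses, with a proof that cites the signature theorem.

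\section{Discussion}

Both theorems can be proved one predictor at a time. Freezing $Z$ expresses the predictor through variables whose joint law we already know, so the existence of a largest invariant part of the input never comes up. Since risks agree predictor by predictor, the domain shift guarantee also holds within any restricted class of invariant models.

The argument depends on the noise of the input being independent of $Z$ in the population. It does not cover a hidden common cause of $Z$ and $X$ acting other than through $Y$ and $Z$, which the original graphs also exclude. We have not treated the separate minimax result \cite[Theorem~4.4]{VDYE21}, which compares invariant predictors with non-invariant ones.

\begin{thebibliography}{VDYE21}

\bibitem[AV23]{AV23}
J.~R. Anthis and V.~Veitch. Causal context connects counterfactual fairness to robust prediction and group fairness. \emph{NeurIPS}, 2023. arXiv:2310.19691.

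\bibitem[Daw80]{Daw80}
A.~P. Dawid. Conditional independence for statistical operations. \emph{Annals of Statistics}, 1980.

\bibitem[FE23]{FE23}
J.~Fawkes and R.~J. Evans. Results on counterfactual invariance. 2023. arXiv:2307.08519.

\bibitem[FES22]{FES22}
J.~Fawkes, R.~J. Evans and D.~Sejdinovic. Selection, ignorability and challenges with causal fairness. \emph{CLeaR}, 2022. arXiv:2202.13774.

\bibitem[KLRS17]{KLRS17}
M.~J. Kusner, J.~R. Loftus, C.~Russell and R.~Silva. Counterfactual fairness. \emph{NeurIPS}, 2017. arXiv:1703.06856.

\bibitem[Mak+22]{Mak22}
M.~Makar et al. Causally motivated shortcut removal using auxiliary labels. \emph{AISTATS}, 2022. arXiv:2105.06422.

\bibitem[Pet15]{Pet15}
J.~Peters. On the intersection property of conditional independence and its application to causal discovery. \emph{Journal of Causal Inference}, 2015. arXiv:1403.0408.

\bibitem[RW22]{RW22}
L.~Rosenblatt and R.~T. Witter. Counterfactual fairness is basically demographic parity. 2022. arXiv:2208.03843.

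\bibitem[SVR10]{SVR10}
I.~Shpitser, T.~VanderWeele and J.~M. Robins. On the validity of covariate adjustment for estimating causal effects. \emph{UAI}, 2010. arXiv:1203.3515.

\bibitem[Tan+26]{TSD26}
Y.~Tan, Z.~Sheng, X.~Ding, S.~V.~S. Pakhomov and T.~Cohen. DeconDTN-Toolkit: a library for evaluation and enhancement of robustness to provenance shift. \emph{CHIL}, 2026. arXiv:2605.11237.

\bibitem[VDYE21]{VDYE21}
V.~Veitch, A.~D'Amour, S.~Yadlowsky and J.~Eisenstein. Counterfactual invariance to spurious correlations: why and how to pass stress tests. 2021. arXiv:2106.00545.

\end{thebibliography}

\newpage
\appendix

\section{Proofs}\label{app:proofs}

\thmSignature*

\begin{proof}
By \eqref{eq:freeze}, $f(X)$ is almost surely a function of $(N,Y)$, and of $N$ alone in the causal direction. Clause~2 follows at once, since there $P=\Pi$ and $N\indep Z$. For clauses~1 and~3, it suffices to find a kernel $K$ with
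\begin{equation}\label{eq:kernel}
P(N\in\cdot\mid Y,Z)=K(Y,\cdot).
\end{equation}
Reweighting by a function of a variable $C$ leaves conditional laws given $C$ unchanged. Indeed, for bounded $a$ and $b$,
\[
\EE_\Pi[s(C)\,b(C)\,a(N)]=\EE_\Pi\big[s(C)\,b(C)\,\EE_\Pi[a(N)\mid C]\big].
\]

In clause~1, take $C=(U,Y,Z)$. Since $N\indep C$ under $\Pi$, we get \eqref{eq:kernel} with $K(y,\cdot)=\Pi(N\in\cdot)$.

In clause~3, $X$ is a function of $(N,Z)$, and $Y$ is a function of $X$ and a noise $\varepsilon$ independent of $(N,Z)$. With $T$ as in Definition~\ref{def:spurious}, we therefore have
\[
\Pi(Y\in\cdot\mid N,Z)=\Pi(Y\in\cdot\mid X)=\Pi(Y\in\cdot\mid T).
\]
This depends on $N$ alone, by \eqref{eq:freeze} applied to $T$. As $N\indep Z$, the population law of $(Z,N,Y)$ factors as $\Pi(\mathrm{d}z)\,\Pi(\mathrm{d}n)\,\Pi(\mathrm{d}y\mid n)$. So $Z\indep(N,Y)$ under $\Pi$. Taking $C=(Y,Z)$ gives \eqref{eq:kernel} with $K(y,\cdot)=\Pi(N\in\cdot\mid Y=y)$.
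\end{proof}

\thmShift*

\begin{proof}
In cases~1 and~2, the kernel $K$ just found does not depend on the domain. Neither does the law of $Y$. So $(N,Y)$ has the same law under $P$ and $Q$. Each $X(z)$ is a fixed function of $(N,Y)$, so the invariant predictors coincide. For each of them, \eqref{eq:freeze} shows that $(f(X),Y)$ has the same law in both domains, and hence the same risk.

In case~3, $N$ has the same law in both domains, so again the invariant predictors coincide. Fix one, $f$, and put $T=(f(X),g(X))$. By \eqref{eq:freeze}, $T$ is a fixed function of $N$. Thus it is independent of $U$ and has the same law in both domains. For $D\in\{P,Q\}$,
\[
\mu:=\EE_D[Y\mid T]=g(X)+\EE_D[\tilde g(U)]=g(X)+\EE_D[Y]-\EE_D[g(X)],
\]
where the last step uses $\EE_D[\xi]=0$. So $\mu$ is the same function of $T$ in both domains. Conditioning on $T$ gives
\[
R_D(f)=\EE_D|Y|^2-\EE_D|\mu|^2+\EE_D|\mu-f(X)|^2
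\]
for square error. For cross entropy, which is affine in the label, it gives $R_D(f)=\EE_D[L(\mu,f(X))]$. Every term is determined by the law of $Y$ or by the law of $T$, so none depends on $D$.
\end{proof}

\propLiteral*

\begin{proof}
We work under $\Pi$ and ignore null sets.

For the first claim, fix a set $E$ of labels. The variable $\Pi(Y\in E\mid X,Z)$ is a function of $(W,V)$ by \eqref{eq:causal}, and a function of $(W,Z)$ by \eqref{eq:literal}. Since $V$ does not reveal $Z$, its sublevel sets are determined by $W$. It is therefore a function of $W$, which gives $Y\indep X\mid W$.

For the second claim, take an event $A$ determined by both pairs but not by $W$. We may assume that it is not determined by $Z$ either. Otherwise, replace it by its symmetric difference with a nontrivial event of $\sigma(W)$; since $W\indep Z$, the result is determined by neither variable alone. Set $Y=1_A$. This is a function of $(W,V)$, and it satisfies \eqref{eq:literal} because it is also a function of $(W,Z)$.

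Suppose that $W\indep Z\mid Y$. Given $A$, the pair $(W,Z)$ then has a product law, with density $1_A/\Pi(A)$ relative to its unconditional product law. This density must factor, so $A=B\cap C$ with $B\in\sigma(W)$ and $C\in\sigma(Z)$. Likewise $A^c=B'\cap C'$. By the choice of $A$, both $B^c$ and $C^c$ have positive probability. Now $B^c\subseteq A^c\subseteq C'$, so independence forces $\Pi(C')=1$. Symmetrically, $\Pi(B')=1$. Then $A$ is null, a contradiction.
\end{proof}

\section{Beyond Discrete $Z$}\label{app:general}

Discreteness entered the proofs only through \eqref{eq:freeze}. That identity plainly holds for arbitrary $Z$ if one null set serves for all pairs $z,z'$. Suppose instead that the null set may depend on the pair.

Write $X(z)=x(z,M)$, where $M=N$ in the causal direction and $M=(Y,N)$ in the anti-causal direction. By invariance, every $z$-section of
\[
\{(z,m): f(x(z,m))\neq f(x(z_0,m))\}
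\]
is null for the law $P_M$ of $M$. By Fubini's theorem, the set is $\nu\otimes P_M$-null for any $\sigma$-finite $\nu$. So \eqref{eq:freeze} holds whenever the conditional laws of $Z$ given $M$ almost surely have densities with respect to a single such $\nu$.

In the causal direction this is automatic. The law of $(Z,N)$ under $P$ has a density with respect to $\Pi_Z\otimes\Pi_N$, so we take $\nu=\Pi_Z$. In the anti-causal direction, \eqref{eq:kernel} was proved without \eqref{eq:freeze}, and it shows that the law of $Z$ given $M$ is its law given $Y$. It is then enough that $Y$ be discrete (take $\nu=P_Z$), or that $(Y,Z)$ have a density with respect to a product of $\sigma$-finite measures. Both theorems hold unchanged for such domains.

Some condition is needed in the anti-causal direction. Let $Y=U$ be uniform on $[0,1]$, let $Z=U+B$ for an independent fair bit $B$, and let $X=V=1[Y=Z]$. For each $z$ we have $X(z)=0$ almost surely, so the identity predictor is invariant. But $X=1-B$ is not independent of $Z$ given $Y$.

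\end{document}
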